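\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}

\title{Matrix Multiplication Schemes of Format $(2,n,p)$\\ from Squares in Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct matrix multiplication schemes of ranks $65$, $74$, $75$, $85$ for the formats
$(2,6,7)$, $(2,6,8)$, $(2,7,7)$, $(2,7,8)$ that are valid over every ring. If $6$ is invertible,
we reach $74$ for $(2,7,7)$ and $96$ for $(2,8,8)$. This improves three of the bounds that Kauers
and Wood found in the meta flip graph. Over infinite fields of characteristic other than two, we
lower the Hopcroft--Kerr bound for $(2,n,n)$ by $\lfloor (n-1)^2/12\rfloor$ for every $n\geq7$.
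\end{abstract}

\section{Introduction}

How many multiplications are needed for the product of an $n\times m$ matrix and an $m\times p$
matrix whose entries need not commute? The answer is the \emph{rank} of the format $(n,m,p)$. It may
depend on the coefficient domain, but not on the order of the three dimensions. The formats in which
one dimension is~$2$ were among the first to be studied after \citet{strassen69} found his scheme of
rank~$7$ for $(2,2,2)$. For $(2,n,p)$ with $3\leq n\leq p$, \citet{hk71} obtained the upper bound
\[
  H(n,p)=\Bigl\lceil\frac{3np+p}{2}\Bigr\rceil .
\]
This bound is not optimal for very large matrices, since the rank of $(2,n,n)$ is $n^2+o(n^2)$
\citep{bd76}. For small matrices, it has been hard to beat. It is sharp for $n=3$ and $p\leq6$
\citep{tsyganov26,yang26}, and it still accounts for many entries in the catalogue of
\citet{catalogue}.

The small formats for which it has been beaten came from computer searches. \citet{km25} saved one
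multiplication for $(2,6,6)$ using flip graphs, and AlphaEvolve \citep{novikov25} saved one for each
of $(2,4,5)$, $(2,4,7)$, $(2,4,8)$, and $(2,5,6)$. \citet{kw25} joined the flip graphs of different
formats into a meta flip graph and improved about thirty bounds. Among their results are the ranks
$66$, $75$, and $76$ for $(2,6,7)$, $(2,6,8)$, and $(2,7,7)$, again one less than $H(n,p)$ in each
case. \citet{perminov26a,perminov26b} extended the search to all formats up to $(16,16,16)$, and as
far as we know, these three bounds have remained the best ones.

In this article we lower them to $65$, $74$, and $74$. The first two schemes have integer
coefficients. The third has coefficients in $\Z[\frac16]$, and with integer coefficients we get~$75$.
The savings increase with the format. Over an infinite field of characteristic other than two, we show
that the rank of $(2,n,n)$ is at most
\[
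  H(n,n)-\Bigl\lfloor\frac{(n-1)^2}{12}\Bigr\rfloor\qquad(n\geq7),
\]
and over any infinite field we get below $H(n,p)$ whenever $n\leq p\leq 2n-7$. In view of the
asymptotic result quoted above, these general bounds are of interest for small and medium sizes. We
do not improve the other entries in the table of Kauers and Wood.

No search is involved, and all proofs can be checked by hand. The starting point is the method of
Hopcroft and Kerr. They compute each diagonal entry of the product with two multiplications, chosen
in such a way that a pair of entries at positions $(i,j)$ and $(j,i)$ costs only three more. We regard
such a pair as an edge in a graph. Our observation is that a suitable cycle of length four yields, with
four further multiplications, three independent linear combinations of the four entries that belong
to its diagonals. This is a cost of $4/3$ per entry instead of $3/2$. The rest of the work consists in
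arranging the cycles so that the missing fourth combination comes for free.

\section{Building Schemes from Graphs}\label{sec:graphs}

Let $K$ be a commutative ring. We want to multiply an $n\times2$ matrix $A$ and a $2\times p$ matrix $B$
of noncommuting variables. By a \emph{row} we mean any $K$-linear combination of rows of~$A$, and by a
\emph{column} any $K$-linear combination of columns of~$B$. We build a scheme by listing products of a
linear form in $A$ and a linear form in~$B$. A bilinear form $f$ is \emph{known}, written $f\equiv0$, if
it is a $K$-linear combination of the listed products, and $f\equiv g$ means that $f-g$ is known. Once all
entries of $AB$ are known, the length of the list is an upper bound for the rank.

For a row $u=(u^{(1)},u^{(2)})$, a column $v=(v^{(1)},v^{(2)})^\top$, and $\alpha=(\alpha_1,\alpha_2)\in K^2$, put
\[
  u^\alpha=\alpha_1u^{(1)}+\alpha_2u^{(2)},\qquad v^\alpha=\alpha_2v^{(1)}-\alpha_1v^{(2)} .
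\]
Expanding shows that
\begin{equation}\label{eq:det}
  u^\alpha v^\beta-u^\beta v^\alpha=\det(\alpha,\beta)\,uv .
\end{equation}
Fix a set of vectors in $K^2$, called \emph{directions}, such that the determinant of any two of them
is a unit. A \emph{color} is a set of two directions. Two colors are \emph{adjacent} if they have exactly
one direction in common, or equivalently, if their symmetric difference is again a color. A
\emph{node} $(u,v)$ of color $\{\alpha,\beta\}$ consists of the two products $u^\alpha v^\beta$ and
$u^\beta v^\alpha$. By~\eqref{eq:det}, they make $uv$ known.

The following lemma is a version of Strassen's scheme. In this form, it is essentially the basic step
of \citet{hk71}.

\begin{lemma}\label{lem:basic}
Let $\alpha,\beta,\gamma$ be distinct directions and let $\lambda,\mu\in K$ be units. Suppose that the list
contains nodes $(u,v)$, $(\bar u,\bar v)$, and $(u+\lambda\bar u,v+\mu\bar v)$ of colors
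$\{\alpha,\beta\}$, $\{\alpha,\gamma\}$, and $\{\beta,\gamma\}$, respectively. Then one further product
makes both $u\bar v$ and $\bar uv$ known.
\end{lemma}

\begin{proof}
Multiplying rows, columns, or directions by units does not change the span of the products. By Cramer's
rule, $\gamma$ is a linear combination of $\alpha$ and $\beta$ whose coefficients are units. We may therefore
assume that $\lambda=\mu=1$ and $\gamma=\alpha+\beta$. Let $F=u^\beta+\bar u^\gamma$ and
$G=v^\beta+\bar v^\gamma$. Using~\eqref{eq:det}, we find
\begin{align*}
 (u+\bar u)^\gamma(v+\bar v)^\beta&=(F+u^\alpha)(G-\bar v^\alpha)
   =FG+u^\alpha v^\beta-\bar u^\gamma\bar v^\alpha+\det(\alpha,\beta)\,u\bar v,\\
 (u+\bar u)^\beta(v+\bar v)^\gamma&=(F-\bar u^\alpha)(G+v^\alpha)
   =FG+u^\beta v^\alpha-\bar u^\alpha\bar v^\gamma-\det(\alpha,\beta)\,\bar uv.
\end{align*}
So it suffices to add the product $FG$.
\end{proof}

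Our schemes are assembled from three kinds of pieces.

A \emph{vertex} $i$ is a node $(u_i,v_i)$ of some color. It costs two multiplications. We write
$[ij]=u_iv_j$, so that $[ii]$ is known for every vertex.

An \emph{edge} $xy$ may join two vertices of adjacent colors. It has a \emph{weight} $\mu_{xy}$, which is a
unit of~$K$. It consists of the node
\[
  (u_x-u_y,\ v_x+\mu_{xy}v_y),
\]
colored with the symmetric difference of the colors of $x$ and~$y$, and of the product supplied by
Lemma~\ref{lem:basic}. An edge costs three multiplications and makes $[xy]$ and $[yx]$ known. If the weight
is~$1$, exchanging $x$ and $y$ changes the node only by a sign.

A \emph{square} is formed by four distinct vertices $x,x',y,y'$ with edges $xy$, $xy'$, $x'y$, $x'y'$,
subject to two conditions. First, one of the \emph{diagonals} $xx'$ and $yy'$ must have ends of equal colors,
and the other one ends of adjacent colors. Second, the weights must satisfy
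\begin{equation}\label{eq:flat}
  \mu_{xy}/\mu_{x'y}=\mu_{xy'}/\mu_{x'y'} .
\end{equation}

\begin{lemma}\label{lem:square}
Given a square, four further products suffice to achieve
\[
  [xx']\equiv\mu_{x'y'}[yy']\equiv\mu_{x'y}[y'y]
  \qquad\text{and}\qquad
  [x'x]\equiv\mu_{xy}[y'y]\equiv\mu_{xy'}[yy'] .
\]
\end{lemma}

\begin{proof}
Let $\theta$ be the quotient in~\eqref{eq:flat}. By the first condition, the symmetric difference of the four
vertex colors is a color. Add the node
\[
  (u_x+u_{x'}-u_y-u_{y'},\ v_x+\theta v_{x'}+\mu_{xy}v_y+\mu_{xy'}v_{y'})
\]
with this color. It can serve as the third node in Lemma~\ref{lem:basic}, with $\lambda=1$ and $\mu=\theta$,
both for the nodes of the edges $xy$, $x'y'$ and for the nodes of the edges $xy'$, $x'y$. In both cases its
color is the symmetric difference of the other two colors, as required. Two more products therefore make the
forms
\begin{align*}
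 &(u_x-u_y)(v_{x'}+\mu_{x'y'}v_{y'}), && (u_{x'}-u_{y'})(v_x+\mu_{xy}v_y),\\
 &(u_x-u_{y'})(v_{x'}+\mu_{x'y}v_y), && (u_{x'}-u_y)(v_x+\mu_{xy'}v_{y'})
\end{align*}
known. Expanding them and discarding the terms known from the four edges gives the claim.
\end{proof}

We call this \emph{filling} the square. A scheme with $V$ vertices, $E$ edges, and $S$ filled squares uses
$2V+3E+4S$ multiplications. If one of the four entries on the diagonals of a filled square is known, then so
are the other three.

\section{Using the Faces of a Cube}\label{sec:cube}

One way to obtain such an entry is to take more vertices than $A$ has rows. The $u_i$ then satisfy linear
relations, and each of them can be multiplied by each~$v_j$.

\begin{theorem}\label{thm:cube}
For the formats $(2,6,7)$, $(2,6,8)$, $(2,7,7)$, and $(2,7,8)$, there are schemes with integer coefficients
that use $65$, $74$, $75$, and $85$ multiplications, respectively.
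\end{theorem}

\begin{proof}
Let $K=\Z$, with directions $(1,0)$, $(0,1)$, $(1,1)$. There are three colors, and any two of them are adjacent.
We assign them to the vertex sets $\{0,3,5\}$, $\{2,4,7\}$, and $\{1,6\}$. All weights are~$1$. We view
$0,\dots,7$ as the corners of a cube with edges
\[
  01,\ 02,\ 04,\ 13,\ 15,\ 23,\ 26,\ 37,\ 45,\ 46,\ 57,\ 67 .
\]
Each of them joins two different colors. The remaining pairs are the long diagonals $07$, $16$, $25$, $34$ and
the diagonals of the six faces:
\[
\begin{array}{l|cccccc}
 \text{face} & 1&2&3&4&5&6\\\hline
 \text{diagonal with equal colors} & 03&05&24&27&35&47\\
 \text{diagonal with different colors} & 12&14&06&36&17&56
\end{array}
\]
Every face is thus a square. If face $k$ is filled, the four entries on its diagonals are congruent by
Lemma~\ref{lem:square}, and we write $s_k$ for any of them.

Each scheme consists of the vertices listed below, all cube edges between them, some extra edges, and some
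filled faces. The extra edges also join different colors.
\[
\begin{array}{c|c|l|l|l}
 (n,p)&\text{vertices}&\text{extra edges}&\text{filled faces}&2V+3E+4S\\\hline
 (6,7)&0,\dots,6&25,\ 34,\ 36,\ 56&1,2,3&14+39+12=65\\
 (6,8)&0,\dots,7&07,\ 25&1,2,3,4&16+42+16=74\\
 (7,7)&0,\dots,7&07&2,3,4,5,6&16+39+20=75\\
 (7,8)&0,\dots,7&07,\ 25,\ 34&1,2,3,4,5,6&16+45+24=85
\end{array}
\]
In each case, some of the $u_i$ and $v_i$ will be defined by linear relations. The other $u_i$ are the $n$ rows
of $A$, and the other $v_i$ are the $p$ columns of~$B$. It suffices to show that every $[ij]$ is known.

\smallskip\noindent\emph{Case $(6,7)$.} Define $u_1$ by $u_1+u_3+u_5+u_6=0$, so that
\[
  [1j]+[3j]+[5j]+[6j]=0
\]
for every~$j$. For $j=2,4,0$, this gives $s_1\equiv0$, $s_2\equiv0$, and $s_1+s_2+s_3\equiv0$. Only the pairs
$16$ and $35$ remain. The equations for $j=1,6,3,5$ give $[61]$, $[16]$, $[53]$, $[35]$, respectively.

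\smallskip\noindent\emph{Case $(6,8)$.} Define $u_3$ and $u_1$ by
\[
  u_3+u_4+u_5+u_7=0,\qquad u_1+u_4+u_6+u_7=0 .
\]
Multiplication by $v_0$ gives $s_1+s_2\equiv0$ and $s_3\equiv0$. Multiplication by $v_2$ gives $s_3+s_4\equiv0$
and $s_1+s_3+s_4\equiv0$. Hence $s_1,\dots,s_4$ are known. The remaining entries $[ij]$ are
\[
\begin{array}{c|cccccc}
 j&1&3&4&5&6&7\\\hline
 i&6,7&4,5&3,7&3,6&1,5&1,4
\end{array}
\]
In the two relations, $u_3$ and $u_5$ have the coefficient vector $(1,0)$, $u_1$ and $u_6$ have $(0,1)$, and
$u_4$ and $u_7$ have $(1,1)$. For each $j$ in the table, multiplication by $v_j$ therefore gives a linear
system of determinant $\pm1$ for the two missing entries.

\smallskip\noindent\emph{Case $(7,7)$.} Define $u_1$ and $v_1$ by $u_1+u_2+u_3+u_4=0$ and $v_1+v_2+v_3+v_5=0$.
We obtain the equations
\[
  C_j\colon\ [1j]+[2j]+[3j]+[4j]=0,\qquad R_i\colon\ [i1]+[i2]+[i3]+[i5]=0 .
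\]
We need $s_2,\dots,s_6$ and the ten entries belonging to the pairs $03$, $12$, $16$, $25$, $34$. When the
following equations are used from left to right, each contains just one term that is not yet known, namely the
one written below it.
\[
\setlength{\arraycolsep}{3.5pt}
\begin{array}{ccccccccccccccc}
 R_3&R_7&C_7&C_5&R_2&C_1&C_3&R_4&R_0&C_0&C_2&R_5&C_4&C_6&R_6\\\hline
 s_5&s_4&s_6&[25]&[21]&s_2&[43]&s_3&[03]&[30]&[12]&[52]&[34]&[16]&[61]
\end{array}
\]

\smallskip\noindent\emph{Case $(7,8)$.} Put $u_1=u_6$, so that $[1j]=[6j]$. For $j=0,2,3,4,5,7$, one side of this
equation belongs to an edge, and we get $s_3,s_1,s_4,s_2,s_6,s_5$, respectively. The only entries left are
$[61]=[11]$ and $[16]=[66]$.
\end{proof}

\section{Using Weights other than One}\label{sec:weights}

Another way to complete a square is to let it share a diagonal with a second square. From now on, $K$ is an
infinite field. As directions we take $\infty=(0,1)$ and the vectors $(1,t)$, which we denote simply by~$t$.
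The vertices are divided into two \emph{sides} $X$ and~$Y$. All vertices in $X$ have the color $\{\infty,0\}$,
and $y\in Y$ has the color $\{\infty,t_y\}$, where the $t_y$ are distinct and nonzero. The color condition for
a square then holds for any two vertices of $X$ together with any two vertices of~$Y$.

Edges between the sides are always formed with the vertex from $X$ in the first position, but we write their
weights as $\mu_{xy}$ or $\mu_{yx}$, whichever is convenient. A pair $zz'$ of vertices from the same side is
called \emph{inner}, and its \emph{ratio} at a vertex $w$ of the other side is $\mu_{zw}/\mu_{z'w}$. A
\emph{double square}
\[
  (zz';\ w_1w_2,\ w_3w_4)
\]
consists of an inner pair $zz'$ and two disjoint inner pairs from the other side, such that the ratio of $zz'$
takes one value at both $w_1$ and $w_2$, and a different value at both $w_3$ and~$w_4$. We call the three
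pairs its diagonals. This definition involves only the weights and is symmetric in the two sides.

\begin{lemma}\label{lem:count}
Let $\Gamma$ be a graph on $X\cup Y$ with $V$ vertices and $E$ edges, in which any two neighboring vertices of
$X$ have a common neighbor in~$Y$. Suppose that, for some choice of weights, there are $g$ double squares whose
edges and diagonals all belong to $\Gamma$, and no two of which have a diagonal in common. Then $2V+3E-g$
multiplications suffice to make $[ij]$ known whenever $i=j$ or $ij\in\Gamma$.
\end{lemma}

\begin{proof}
List the products for all vertices and for all edges of $\Gamma$ between $X$ and~$Y$. For each double square,
fill its two squares. Lemma~\ref{lem:square} implies
\[
  [x'x]\equiv(\mu_{xy}/\mu_{x'y})\,[xx']\qquad\text{and}\qquad [yy']\equiv(\mu_{xy}/\mu_{xy'})\,[y'y]
\]
for every filled square. For the shared diagonal, we thus get two such congruences with different factors. So
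both of its entries are known, and by Lemma~\ref{lem:square} so are the entries of the other two diagonals.
This settles three pairs with eight multiplications.

It remains to treat every other inner pair of $\Gamma$ with three multiplications. Two vertices of $Y$ have
adjacent colors and can be joined by an edge. For $x,x'\in X$, choose a common neighbor $y\in Y$. The vertex $x$
and the node of the edge $x'y$ have the adjacent colors $\{\infty,0\}$ and $\{0,t_y\}$. By
Lemma~\ref{lem:basic}, one new node and one further product make $u_x(v_{x'}+\mu_{x'y}v_y)$ and
$(u_{x'}-u_y)v_x$ known. As $[xy]$ and $[yx]$ are known, we get $[xx']$ and~$[x'x]$.
\end{proof}

Figure~\ref{fig:weights} shows weights with three, four, and five double squares on seven, eight, and nine
vertices. To check an entry, divide the two indicated rows or columns of the sign matrix by each other.

\begin{figure}[ht]
\[
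\begin{array}{c@{\qquad\qquad}c@{\qquad\qquad}c}
\begin{array}[t]{c|cccc}
 &1&2&3&4\\\hline
 a&+&+&+&+\\ b&+&+&-&-\\ c&+&-&+&-
\end{array}
&
\begin{array}[t]{c|cccc}
 &1&2&3&4\\\hline
 a&+&+&+&+\\ b&+&-&+&-\\ c&+&+&-&+\\ d&+&-&+&+
\end{array}
&
\begin{array}[t]{c|ccccc}
 &1&2&3&4&5\\\hline
 a&+&+&+&+&+\\ b&-&+&+&-&+\\ c&+&+&+&-&-\\ d&+&-&+&-&+
\end{array}
\\ \\
\begin{array}[t]{c}(ab;12,34)\\(ac;13,24)\\(bc;14,23)\end{array}
&
\begin{array}[t]{c}(ab;13,24)\\(cd;14,23)\\(12;ac,bd)\\(34;ad,bc)\end{array}
&
\begin{array}[t]{c}(ab;14,23)\\(bc;15,34)\\(cd;25,13)\\(ad;24,35)\\(45;ac,bd)\end{array}
\end{array}
\]
\caption{Weights $\pm1$ and their double squares in characteristic other than two. Every inner pair occurs
exactly once, except for the pair $12$ on the right, which is unused.}\label{fig:weights}
\end{figure}

Larger examples can be obtained by attaching three vertices at a time.

\begin{lemma}\label{lem:triple}
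Let $\ell\geq2$, let $x,x_1,\dots,x_\ell$ be distinct vertices on either one of the sides, and let
$y,y',y_1,\dots,y_\ell$ be distinct vertices on the other. Read the index $\ell+1$ as~$1$. Suppose that
$\mu_{xy}=\mu_{xy'}=1$ and that the weights $\mu_{x_iy_i}$ and $\mu_{x_iy_{i+1}}$ are given. For nonzero
$\varphi_1,\dots,\varphi_\ell\in K$, set
\[
  \mu_{xy_i}=\varphi_i,\qquad \mu_{x_iy}=\frac{\mu_{x_iy_i}}{\varphi_i},\qquad
  \mu_{x_iy'}=\frac{\mu_{x_iy_{i+1}}}{\varphi_{i+1}} .
\]
If all the numbers
\[
  \rho_i=\frac{\mu_{x_iy}}{\mu_{x_iy'}}
        =\frac{\mu_{x_iy_i}}{\mu_{x_iy_{i+1}}}\cdot\frac{\varphi_{i+1}}{\varphi_i}
\]
differ from $1$, then $(x_ix;\,yy_i,\,y'y_{i+1})$ for $i=1,\dots,\ell$ are double squares, and each of the
$3\ell$ pairs $xx_i$, $yy_i$, $y'y_i$ is a diagonal of exactly one of them.
\end{lemma}

\begin{proof}
The ratio of $x_ix$ equals $\mu_{x_iy}$ at $y$ and $y_i$, and it equals $\mu_{x_iy'}$ at $y'$ and $y_{i+1}$.
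These values differ because $\rho_i\neq1$. The statement about the diagonals is clear from the list.
\end{proof}

\begin{theorem}\label{thm:square}
Over an infinite field of characteristic other than two, the rank of $(2,n,n)$ is at most
\[
  \frac{3n^2+n}{2}-\Bigl\lfloor\frac{(n-1)^2}{12}\Bigr\rfloor
\]
for every $n\geq7$. For $n=7,8,9$, the bounds $74$, $96$, $121$ are also attained with coefficients in
$\Z[\frac16]$.
\end{theorem}

\begin{proof}
Take $n$ vertices, with the rows of $A$ as the $u_i$ and the columns of $B$ as the $v_i$, and with sides of sizes
$\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. We claim that there are weights and double squares, no two with a
common diagonal, such that one of the following holds:
\begin{enumerate}
\item[(i)] every inner pair is used as a diagonal;
\item[(ii)] $n$ is odd, there is just one unused inner pair, and it lies in the larger side;
\item[(iii)] $n$ is even, there is just one unused inner pair in each side, and the four weights between
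these two pairs satisfy~\eqref{eq:flat}.
\end{enumerate}
There are $\lfloor(n-1)^2/4\rfloor$ inner pairs. If at most two of them are unused, there are
$\lfloor(n-1)^2/12\rfloor$ double squares. The bound then follows from Lemma~\ref{lem:count} applied to the
complete graph, because $2n+3\binom n2=(3n^2+n)/2$.

Figure~\ref{fig:weights} proves the claim for $n=7,8,9$. We pass from $n$ to $n+3$. Let
$\ell=\lfloor n/2\rfloor\geq3$. Call the vertices of one side $y_1,\dots,y_\ell$ and those of the other
$x_1,\dots,x_\ell$, with an additional vertex $x_0$ if $n$ is odd. In cases (ii) and (iii), number them so that
$x_1x_2$ is unused. Add new vertices $x,y,y'$ with the weights and double squares of Lemma~\ref{lem:triple}. If
$n$ is odd, also set $\mu_{x_0y}=\mu_{x_0y'}=1$. The sides have the right sizes for $n+3$, and the only new
inner pairs that are unused are $yy'$ and, for odd $n$, the pair $xx_0$.

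We still have to choose the $\varphi_i$. We impose $\rho_1=\rho_2$, which amounts to
$\varphi_3=\kappa\varphi_2^2/\varphi_1$ for a nonzero constant~$\kappa$. After this substitution, every quotient
$\varphi_i/\varphi_j$ with $i\neq j$ is a nonconstant Laurent monomial in the remaining parameters. Since $K$ is
infinite, we can make all these quotients avoid any given finite set of values. In particular, we can ensure
that $\rho_i\neq1$ for all~$i$.

If we started in case (i), we are now in case (ii) when $n$ is even, and in case (iii) when $n$ is odd.

If we started in case (ii), the ratio of $yy'$ is $1$ at $x$ and $x_0$, and it is $\rho_1=\rho_2\neq1$ at $x_1$
and~$x_2$. Adding the double square $(yy';xx_0,x_1x_2)$ leads to case~(i).

If we started in case (iii), let $ww'$ be the second unused pair. The ratio of $x_1x_2$ has the same value
$\theta$ at $w$ and $w'$, and $\theta$ does not depend on the~$\varphi_i$. Since $\rho_1=\rho_2$, this ratio also
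has the same value at $y$ and~$y'$. That value is a constant multiple of $\varphi_2/\varphi_1$, so we can choose
it different from~$\theta$. Adding $(x_1x_2;ww',yy')$ leads to case~(i). This proves the claim.

For the last statement, take $K=\Q$ and the weights of Figure~\ref{fig:weights}, let $Y$ be a side with four
vertices, and let the $t_y$ be $1,2,3,4$. The construction divides only by weights, by differences of distinct
ratios, and by determinants of directions. All of these are among $\pm1,\pm2,\pm3,\pm4$.
\end{proof}

\section{A Family of Rectangular Formats}\label{sec:rect}

For $n<p$, \citet{hk71} replace the rows of $A$ by $p$ linear combinations and compute only $n$ entries in
each column of the resulting $p\times p$ product. This idea can be combined with double squares.

\begin{theorem}\label{thm:rect}
Let $n\leq p$ and $p=p_1+\dots+p_r$, where $r\geq2$, all $p_i$ are at least $p-n+3$, and $p_1,\dots,p_{r-1}$
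are even. Over any infinite field, the rank of $(2,n,p)$ is at most
\[
  H(n,p)-\sum_{i<j}\frac{p_i}{2}\Bigl\lfloor\frac{p_j}{3}\Bigr\rfloor .
\]
In particular, over such a field the rank is less than $H(n,p)$ whenever $n\leq p\leq2n-7$.
\end{theorem}

\begin{proof}
Take $p$ vertices, with the columns of $B$ as the $v_k$, and let $u_k=(1,\tau_k,\dots,\tau_k^{n-1})A$ for distinct
$\tau_k\in K$. Any $n$ of the $u_k$ span all rows. It is therefore enough to know, for each vertex $h$, the
entries $[kh]$ for $n$ different vertices~$k$.

Split the vertices into groups $G_1,\dots,G_r$ of sizes $p_1,\dots,p_r$. Number the vertices of $G_i$ by
$0,\dots,p_i-1$, and put the even ones into $X$ and the odd ones into~$Y$. Let $d_i=p_i-1-(p-n)$, so that
$2\leq d_i\leq p_i-1$. The graph $\Gamma$ contains all pairs of vertices from different groups. Within $G_i$,
it contains the pairs of cyclic distance at most $\lfloor d_i/2\rfloor$. If $d_i$ is odd, it also contains the
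pairs $\{k,k+\lfloor p_i/2\rfloor\}$ with $0\leq k<\lfloor p_i/2\rfloor$. These are new, because
$\lfloor d_i/2\rfloor<\lfloor p_i/2\rfloor$ for odd~$d_i$. All vertices have degree $n-1$, except that one vertex
of $G_r$ has degree $n-2$ if $p(n-1)$ is odd.

Any two vertices of $X$ have a common neighbor in~$Y$. If they are in the same group, take an odd vertex of
another group. Otherwise, take an odd vertex next to one of them in its own group.

Give weight $1$ to all edges between $X$ and $Y$ within a group. Let $i<j$, and consider one of the triples
$\{3k,3k+1,3k+2\}$ in $G_j$, where $0\leq k<\lfloor p_j/3\rfloor$. Call its middle vertex $x$ and its outer
vertices $y,y'$. As $p_i$ is even and at least $4$, the cycle $0,1,\dots,p_i-1$ in $G_i$ can be written as
$y_1,x_1,y_2,x_2,\dots,y_\ell,x_\ell$, with $\ell=p_i/2\geq2$ and with $x_1,\dots,x_\ell$ on the same side as~$x$.
Lemma~\ref{lem:triple}, with distinct $\varphi_1,\dots,\varphi_\ell$, yields $p_i/2$ double squares in~$\Gamma$.
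Their diagonals, and all the edges whose weights the lemma sets, run between the triple and~$G_i$. So we can do
this independently for all $i<j$ and all triples, and give weight $1$ to any edges that are left. We obtain
$g=\sum_{i<j}(p_i/2)\lfloor p_j/3\rfloor$ double squares, no two with a common diagonal.

By Lemma~\ref{lem:count}, the entries belonging to $\Gamma$ and its vertices require at most
$2p+3\lfloor p(n-1)/2\rfloor-g$ multiplications. If $p(n-1)$ is odd, we spend two more on one further entry for
the exceptional vertex. For either parity, the total is $H(n,p)-g$.

Finally, if $n\leq p\leq2n-7$, let $p_1$ be the even number among $p-n+3$ and $p-n+4$. Then
$p_2=p-p_1\geq n-4\geq p-n+3$, and the sum is positive.
\end{proof}

\section{Summary of Results}

Figure~\ref{fig:summary} compares some of our bounds with the best earlier ones that we could find. The old
ranks in the first three rows are those of \citet{kw25}. The others come from the tables of \citet{catalogue}
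and \citet{perminov26a}, and none of these formats is among those improved by \citet{perminov26b}. The last three
rows are obtained by placing two of the new schemes side by side.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{l|c|c|c|l}
 format & old rank & new rank & coefficients & construction\\\hline
 $(2,6,7)$ & 66 & \textbf{65} & $\Z$ & Theorem~\ref{thm:cube}\\
 $(2,6,8)$ & 75 & \textbf{74} & $\Z$ & Theorem~\ref{thm:cube}\\
 $(2,7,7)$ & 76 & \textbf{74} & $\Z[1/6]$ & Theorem~\ref{thm:square}\\
           &    & 75 & $\Z$ & Theorem~\ref{thm:cube}\\\hline
 $(2,7,8)$ & 88 & \textbf{85} & $\Z$ & Theorem~\ref{thm:cube}\\
 $(2,8,8)$ & 100 & \textbf{96} & $\Z[1/6]$ & Theorem~\ref{thm:square}\\
 $(2,9,9)$ & 126 & \textbf{121} & $\Z[1/6]$ & Theorem~\ref{thm:square}\\
 $(2,9,11)$ & 154 & \textbf{151} & $\Q$ & Theorem~\ref{thm:rect}, $11=6+5$\\
 $(2,9,12)$ & 168 & \textbf{162} & $\Q$ & Theorem~\ref{thm:rect}, $12=6+6$\\
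 $(2,11,12)$ & 204 & \textbf{198} & $\Q$ & Theorem~\ref{thm:rect}, $12=6+6$\\
 $(2,11,13)$ & 221 & \textbf{215} & $\Q$ & Theorem~\ref{thm:rect}, $13=6+7$\\
 $(2,11,14)$ & 238 & \textbf{230} & $\Q$ & Theorem~\ref{thm:rect}, $14=8+6$\\
 $(2,13,15)$ & 300 & \textbf{291} & $\Q$ & Theorem~\ref{thm:rect}, $15=6+9$\\
 $(2,13,16)$ & 320 & \textbf{310} & $\Q$ & Theorem~\ref{thm:rect}, $16=10+6$\\
 $(2,15,16)$ & 368 & \textbf{354} & $\Q$ & Theorem~\ref{thm:rect}, $16=4+6+6$\\\hline
 $(2,6,14)$ & 131 & \textbf{130} & $\Z$ & $65+65$\\
 $(2,8,14)$ & 175 & \textbf{170} & $\Z$ & $85+85$\\
 $(2,8,15)$ & 188 & \textbf{181} & $\Z[1/6]$ & $85+96$
\end{tabular}
\end{center}
\caption{Old and new upper bounds on the rank.}\label{fig:summary}
\end{figure}

For $(2,n,n)$ with $n=10,\dots,16$, Theorem~\ref{thm:square} gives the bounds $149$, $179$, $212$, $248$, $287$,
$329$, $374$ over~$\Q$, whereas $H(n,n)$ is $155$, $187$, $222$, $260$, $301$, $345$, $392$.

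The schemes with integer coefficients apply to matrices over any ring. In particular, all three bounds of
Kauers and Wood are also improved over $\Z_2$, where their search took place. Their schemes for $(2,6,8)$ and
$(2,7,7)$ needed denominators after Hensel lifting, while those of Theorem~\ref{thm:cube} do not. We do not know
whether rank $74$ for $(2,7,7)$ can be reached over~$\Z$, and we do not claim that any of the new bounds is
optimal.

\end{document}
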